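# EUCLIDEAN k-CENTER OVER STREAMING DATA IN k·poly(d) SPACE: A LOWER BOUND OF 1.839

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A single pass and $O(kd)$ words suffice to approximate the $k$-center problem in $\mathbb{R}^d$ within any fixed factor above 2. We show that Euclidean geometry allows little improvement in this amount of space. Let $\tau=1.839\ldots$ be the real root of $x^3=x^2+x+1$. For every fixed $\alpha<\tau$ there is a constant $c>0$ such that any single-pass $\alpha$-approximation algorithm for the Euclidean $k$-center problem needs $k\cdot 2^{D^c}$ bits, provided that $D=\min\{d,\log_2k\}$ is sufficiently large. This holds for randomized algorithms that have unlimited time and report only the centers. The best factor attainable in $k\cdot\mathrm{poly}(d)$ space therefore lies between 1.839 and 2; the previous lower bound was $2/\sqrt e\approx1.213$. We also show that, in dimension $O(\log k)$, any fixed factor below $1+1/\sqrt2$ in the Euclidean metric, or below 2 in the $L_1$-metric, requires $\Omega(k^2)$ bits. These bounds concern growing $k$ and give no improvement for constant $k$.

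*Keywords*: Data streams; $k$-center; space lower bounds; constant-weight codes.

## 1. Introduction

In the *$k$-center problem* we are given a set $P$ of points in $\mathbb{R}^d$, and we seek $k$ centers, anywhere in $\mathbb{R}^d$, that minimize the largest distance from a point of $P$ to its closest center. In the *single-pass streaming model* the points are presented one at a time, and the centers must be computed from a small summary after the last point has gone by.

Two different pictures of this problem have emerged. For arbitrary $k$, storing $O(k)$ points gives a factor close to 2 in every metric. For small $k$, Euclidean geometry gives better factors, but the space bounds grow very quickly with $k$. In this paper we ask how much of the Euclidean advantage survives when the space must be proportional to the number of centers.

**Previous work in the static setting.** The greedy algorithm of Gonzalez [11] has factor 2 in any metric. Feder and Greene [9] proved that factors below 1.822 are NP-hard in the Euclidean plane. This obstacle concerns running time only: Bădoiu *et al.* [3] obtained a $(1+\varepsilon)$-approximation in any dimension in time exponential in $k$.

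**Previous work on data streams.** Guha [13] and McCutchen and Khuller [17] achieved factor $2+\varepsilon$ in any metric by storing $O((k/\varepsilon)\log(1/\varepsilon))$ points. Guha also showed that, in general metric spaces, factors below 2 need space linear in the input size. In fixed dimension, Zarrabi-Zadeh [18] obtained factor $1+\varepsilon$ with $O(k/\varepsilon^d)$ points.

In high-dimensional Euclidean space the case $k=1$ is now settled. Agarwal and Sharathkumar [1] ruled out factors below $(1+\sqrt2)/2$ in $\mathrm{poly}(d)$ space, and Chan and Pathak [5] proved an upper bound of 1.22. Giliberti *et al.* [10] recently showed that the threshold is $2/\sqrt e$.

Ahn *et al.* [2] studied small $k>1$ and gave a $(2+\varepsilon)$-approximation in $O((k+3)!\,2^kd/\varepsilon)$ space. They asked whether a factor of at most 2 is possible for constant $k$, and they suspected that the lower bound can be raised once there is more than one center. Kim and Ahn [15] answered the first question with a Euclidean $(1.8+\varepsilon)$-approximation in the same space. As far as we know, all previous unconditional lower bounds on the Euclidean factor in $k\cdot\mathrm{poly}(d)$ space are inherited from $k=1$.

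**Our results.** Let $\tau=1.83928\ldots$ be the real root of $x^3=x^2+x+1$. Our main result (Theorem 2) is that any fixed factor $\alpha<\tau$ requires $k\cdot2^{D^c}$ bits, where $D=\min\{d,\log_2k\}$ is sufficiently large and $c>0$ depends on $\alpha$. Thus, for $k\geqslant2^d$, the space needed *per center* is exponential in a power of $d$. In particular, no algorithm achieves the factor of Kim and Ahn in $k\cdot\mathrm{poly}(d)$ space. In that space, the factor of Refs. [13, 17] is within 9% of the best possible for Euclidean inputs when $\varepsilon$ is small.

For smaller factors we prove a stronger space bound (Theorem 1). In dimension $O(\log k)$, any fixed factor below $1+1/\sqrt2$ requires $\Omega(k^2)$ bits. In the $L_1$-metric the same holds for any fixed factor below 2, and there the constant 2 is optimal. Table 1 compares the Euclidean results.

This confirms the suspicion of Ahn *et al.* when $k$ grows and the space is linear in $k$. It does not do so for constant $k$, and the gap between $\tau$ and 2 remains open.

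Table 1. Single-pass Euclidean $k$-center. Upper bounds are in words and lower bounds in bits. The lower bounds are for fixed factors, and ours assume that $k$ and $d$ are sufficiently large.

| | Source | Factor | Space |
|---|---|---|---|
| Upper bounds | Guha [13]; McCutchen and Khuller [17] | $2+\varepsilon$ | $O((kd/\varepsilon)\log(1/\varepsilon))$ |
| | Ahn *et al.* [2] | $2+\varepsilon$ | $O((k+3)!\,2^kd/\varepsilon)$ |
| | Kim and Ahn [15] | $1.8+\varepsilon$ | $O((k+3)!\,2^kd/\varepsilon)$ |
| | Giliberti *et al.* [10], $k=1$ | $2/\sqrt e+\varepsilon$ | $O((d/\varepsilon^2)\log(1/\varepsilon))$ |
| Lower bounds | Giliberti *et al.* [10] | $<2/\sqrt e\approx1.213$ | $2^{\Omega(d)}$ |
| | Theorem 1 | $<1+1/\sqrt2\approx1.707$ | $\Omega(k\min\{k,2^{cd}\})$ |
| | Theorem 2 | $<\tau\approx1.839$ | $k\cdot2^{\min\{d,\log_2k\}^c}$ |

Several of our tools come from earlier work. Hiding a point among almost orthogonal vectors and exposing it with a later, distant point is due to Agarwal and Sharathkumar [1]. Giliberti *et al.* [10] hide points in several stages and use a hybrid argument, as we do. Section 3 follows the pattern of the quadratic lower bounds for vertex cover [6] and matroid center [14]. Lemma 3 uses the constant-weight codes of Graham and Sloane [12], with an averaging argument of the kind used for locally dense codes and lattices [8, 4]. The main new ingredient is the configuration of Sec. 4, in which many potential hard instances share one rigid collection of about $k$ clusters.

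## 2. Preliminaries

We write $[n]=\{1,\ldots,n\}$, and we denote by $r^*$ the optimal radius of the input $P$. The norm $|x|$ is Euclidean, except in Sec. 3. An *$\alpha$-approximation algorithm* reads $P$ once and returns at most $k$ centers. On every input, with probability at least $2/3$, the balls of radius $\alpha r^*$ around these centers must cover $P$. The algorithm need not report a radius, so our bounds also apply to algorithms that do. It *uses $s$ bits* if it has at most $2^s$ states between arrivals. Its running time and its random string are free.

We need the following standard form of the one-way lower bound for the index problem [16]. See Ref. [7] for the facts from information theory used in its proof.

**Lemma 1.** *Let $X$ be uniform in $\{0,1\}^N$, let $i$ be uniform in $[N]$, and let $X,i,W$ be independent. Let $Z$ be a function of $(X,W)$ with at most $2^s$ values. Then the total variation distance between $(Z,W,i,X_i)$ and $(Z,W,i,1-X_i)$ is at most $\sqrt{2s/N}$.*

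**Proof.** Let $\delta_j$ be the distance between the laws of $(Z,W)$ given $X_j=0$ and given $X_j=1$. The distance in the statement is the average of the $\delta_j$. Both conditional laws are at distance $\delta_j/2$ from the law of $(Z,W)$, so Pinsker's inequality gives $I(X_j;Z,W)\geqslant\delta_j^2/2$. By independence,
$$\sum_jI(X_j;Z,W)\leqslant I(X;Z,W)=I(X;Z\mid W)\leqslant s.$$
The Cauchy–Schwarz inequality completes the proof. □

**Queries and decoys.** Suppose that an index set is divided into $T$ groups of equal size. To *draw queries*, we choose one uniform *decoy* index in each group and one uniform *true* index in the whole set, all independently. The true index then replaces the decoy of its own group, which we call $t^*$. The resulting $T$ indices are the *queries*. They are independent and uniform in their groups, and they are independent of $t^*$.

**Overview.** In both proofs, the first part of the stream leaves the algorithm uncertain about many points. The last part consists of points called *guards*, which are far apart and use up almost all of the $k$ balls. Each query designates a place where a spare ball might be needed, and there are too few spare balls for all the queries. Section 3 gives the simplest version of this idea. Section 4 builds the configuration for the main theorem, and Sec. 5 turns it into a stream.

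## 3. The Case $\alpha<1+1/\sqrt2$: A Quadratic Bound

The argument works in the $L_p$-metric for any fixed $1\leqslant p\leqslant2$. Let $\sigma=2^{1/p}$ and $\alpha<1+\sigma/2$. Choose an integer $\lambda$ such that $\eta=1/\lambda$ satisfies $(1-\eta)(\sigma+2)>2\alpha$.

**Directions.** Consider words of length $n=\lfloor d/(2\lambda)\rfloor$ over an alphabet of size $2\lambda$. By Hoeffding's inequality, a random word agrees with a given word in more than $\eta n$ places with probability at most $e^{-n\eta^2/2}$. We can therefore greedily choose at least $e^{n\eta^2/2}$ words that pairwise agree in at most $\eta n$ places. Replace each letter by a standard basis vector of $\mathbb{R}^{2\lambda}$ and scale by $n^{-1/p}$. With
$$M=\min\{\lfloor k/12\rfloor,\lfloor e^{n\eta^2/2}/2\rfloor\},$$
we obtain unit vectors $u_{i,v}$, for $i\in[M]$ and $v\in\{0,1\}$, whose pairwise distances lie in $[(1-\eta)\sigma,\sigma]$.

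**Opening a hub.** A *hub* is a point $o$ together with the $2M$ *positions* $o+u_{i,v}$. To *open* the hub, we exclude one position $x^*$ and give every other position $x$ the guard $x+(2/\sigma)(x-x^*)$.

**Lemma 2.** *Each position $x\neq x^*$ lies in a unit ball together with its guard. The point $x^*$ and the $2M-1$ guards are pairwise more than $2\alpha$ apart.*

**Proof.** A position is within distance 2 of its guard. The point $x^*$ and the guards are the images of the $2M$ positions under the dilation with center $x^*$ and ratio $1+2/\sigma$. Their distances are thus at least $(1-\eta)(\sigma+2)$. □

**The stream.** Let $g=\lfloor(k-1)/3\rfloor-2M+2\geqslant k/6$. Place three groups of $g$ hubs on a line, with consecutive hubs 20 apart. For each hub $o$ and each $i\in[M]$, choose a uniform bit $X_{o,i}$ and insert $o+u_{i,X_{o,i}}$. There are $N=3gM\geqslant kM/2$ such bits.

Draw three queries $(o,i)$, one per group, and open their hubs. In the *off* version, every query excludes $o+u_{i,1-X_{o,i}}$, which was not inserted. In the *on* version, the true query excludes $o+u_{i,X_{o,i}}$ instead. Insert the guards of the opened hubs, and insert each remaining hub as its own guard. This gives $3\lfloor(k-1)/3\rfloor$ guards. Add at most two remote guards to make the number $k-1$.

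**Theorem 1.** *Fix $1\leqslant p\leqslant2$ and $1\leqslant\alpha<1+2^{1/p-1}$. There is $c>0$ such that, for all sufficiently large $k$ and $d$, every single-pass $\alpha$-approximation algorithm for the $k$-center problem in $\mathbb{R}^d$ under the $L_p$-metric uses $\Omega(k\min\{k,2^{cd}\})$ bits.*

**Proof.** Let $E$ be the event that the balls of radius $\alpha$ around the returned centers cover all guards and the position excluded by the true query.

In the on version, one unit ball per guard covers all input points except that position, and the last ball covers it. Hence $r^*\leqslant1$ and $\Pr[E]\geqslant2/3$.

By Lemma 2, $k$ balls of radius $\alpha$ that cover all guards cover at most one of the three excluded positions. In the off version, $t^*$ is independent of the output and of these positions, so $\Pr[E]\leqslant1/3$.

Suppose that the algorithm uses $s$ bits. Apply Lemma 1 to the true index, with $W$ consisting of the random string and the decoys. Let $Z$ consist of the state before the guards arrive and the three bits at the decoys. Then $E$ is the same function of the respective tuple of Lemma 1 in both versions. Therefore $1/3\leqslant\sqrt{2(s+3)/N}$, and $s\geqslant kM/36-3$. □

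**Corollary 1.** *In dimension $O(\log k)$, any fixed factor below $1+1/\sqrt2$ in the Euclidean metric, and any fixed factor below 2 in the $L_1$-metric, requires $\Omega(k^2)$ bits. The hidden constants depend on the factor.*

## 4. The Case $\alpha<\tau$: The Configuration

From now on the metric is Euclidean. Put
$$a=\tau-1,\qquad\rho=1/\tau,\qquad\ell=\tau+1.$$
The equation $\tau^3=\tau^2+\tau+1$ gives
$$\tau^4+1=2\tau^3,\qquad a^2+\rho^2=1,\qquad\ell+\rho=\tau^2.\tag{1}$$
We also use $1.8392<\tau<1.8393$, so that $\ell^2>8.06$ and $4\tau^2<13.55$.

Fix $1\leqslant\alpha<\tau$. Choose an integer $\lambda\geqslant100$ such that $\eta=1/\lambda$ satisfies
$$R:=\alpha\sqrt{1+\eta}<(1-\eta)\tau.\tag{2}$$

The idea is as follows. Place a hub at the origin, and consider the unit ball centered at $2u$, which covers the position $u$. This ball also covers a small cluster of radius $\rho$ around $\ell u$ whose points lie in directions orthogonal to $u$. If the cluster arrived early, the algorithm cannot know whether it contained the outermost point $(\ell+\rho)u=\tau^2u$. A ball containing that point and many of the hub's other positions needs radius about $(\tau^2+\tau^{-2})/2=\tau$.

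Since $u$ must be unknown when the cluster arrives, each hub needs clusters in many directions. Each cluster costs a center, so the hubs must share their clusters. The shared structure must also be so well separated that an approximate solution cannot save a ball anywhere. The next lemma provides such a structure.

**Lemma 3.** *Let $q$ be a sufficiently large prime, let $w$ be the largest odd integer not exceeding $q^\eta/8$, and let $r=(q-w)/2$. There are nonempty families $\mathcal A$ of $r$-subsets and $\mathcal S$ of $(r+w)$-subsets of $\mathbb{F}_q$ such that*

*(a) $|F\setminus F'|\geqslant(1-\eta)w$ for any two distinct sets $F,F'$ of the same family;*

*(b) every set of $\mathcal A$ is contained in at least $2^w$ sets of $\mathcal S$;*

*(c) $|\mathcal A|\geqslant|\mathcal S|$.*

**Proof.** Let $\nu=\lceil(1-\eta)w\rceil-1$. The *signature* of a set $F$ is the list of power sums $\sum_{x\in F}x^j\in\mathbb{F}_q$ for $j\in[\nu]$. There are $K=q^\nu\leqslant q^{(1-\eta)w}$ possible signatures.

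Suppose that $F$ and $F'$ have equal sizes and signatures, and that $|F\setminus F'|\leqslant\nu$. The sets $F\setminus F'$ and $F'\setminus F$ have equal sizes and the same first $\nu$ power sums. Since $\nu<q$, Newton's identities show that they are the root sets of the same monic polynomial. Being disjoint, they are empty. Thus (a) holds for distinct sets with a common size and signature.

Consider the bipartite containment graph between all $r$-subsets and all $(r+w)$-subsets. Since $2r+w=q$, its sides have equal size, and it is regular of degree $\Delta=\binom{r+w}{w}\geqslant(q/(2w))^w$. Prescribing a signature on each side gives $K^2$ induced subgraphs. Each edge belongs to one of them and each vertex to $K$ of them. In some nonempty subgraph, the ratio of edges to vertices is therefore at least
$$\frac{\Delta}{2K}\geqslant\frac12\Big(\frac{q^\eta}{2w}\Big)^w\geqslant\frac{4^w}2\geqslant2^w.$$
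Repeatedly delete vertices of degree less than $2^w$ from this subgraph. Not all edges can disappear, so a nonempty graph of minimum degree at least $2^w$ remains. Its two sides satisfy (a) and (b). If (c) fails, replace every set by its complement and exchange the sides. □

**Sites.** Map each $F\in\mathcal A\cup\mathcal S$ to the *site* $x_F=(\ell/\sqrt w)\mathbf 1_F\in\mathbb{R}^q$. The sites from $\mathcal A$ are *hubs*, and those from $\mathcal S$ are *posts*. Let $n\leqslant2^q$ be the number of sites. By Lemma 3(a) and the sizes of the sets,
$$|x_F-x_{F'}|^2\geqslant\begin{cases}2(1-\eta)\ell^2>15.95&\text{for two hubs or two posts,}\\ \ell^2&\text{for a hub and a post.}\end{cases}\tag{3}$$

For a nonempty set $F$, write $\chi(F)=\mathbf 1_F/\sqrt{|F|}$. If $A\in\mathcal A$ is contained in $S\in\mathcal S$, we call $u=\chi(S\setminus A)$ a *direction* from the hub $o=x_A$ to the post $x_S=o+\ell u$. Its *petal* is $o+u$, and its *spike* is $o+\tau^2u=x_S+\rho u$. Two different directions from the same hub, or to the same post, satisfy
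$$0\leqslant\langle u,u'\rangle\leqslant\eta,\tag{4}$$
again by Lemma 3(a).

**Opening a hub.** Add one coordinate, with unit vector $\mathbf e$. Let $o=x_A$ be a hub, let $U$ be a set of directions from $o$, and let $I\subset U$. To *open* $(o,U,I)$, we give each of the other $n-1$ sites the guard listed in Table 2. The petals $o+u$ with $u\in U\setminus I$ are called *candidates*.

Table 2. The guards, and the centers used in Lemma 4.

| Type | Site | Guard | Center |
|---|---|---|---|
| 1 | post $o+\ell u$, $u\in I$ | $o+3u$ | $o+2u$ |
| 2 | post $o+\ell u$, $u\in U\setminus I$ | $o+(2\tau+1)u$ | $o+2\tau u$ |
| 3 | any other post $x_S$ | $x_S+y_S$, where $y_S=0.5\,\chi(S\setminus A)+1.75\,\mathbf e$ | $x_S+(a/\tau)y_S$ |
| 4 | hub $x_{A'}\neq o$ | $x_{A'}-0.9\,\chi(A\setminus A')-0.4\,\mathbf e$ | $x_{A'}$ |

**Lemma 4.** *The $n-1$ balls of radius $\sqrt{1+\eta}$ around the centers in Table 2 cover all guards, petals and spikes, except possibly the candidates and the spikes $o+\tau^2u$ with $u\in U$.*

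**Proof.** Each guard is within distance 1 of its center. For type 3 the distance is $|y_S|/\tau$, and $|y_S|^2=3.3125<\tau^2$. The petals of a hub other than $o$ lie in its ball of type 4. The petals $o+u$ with $u\in I$ lie in the balls of type 1.

A petal $o+u$ with $u\notin U$ need not be covered by these balls. Such petals never occur in our streams. So the statement, as we prove and use it, is restricted to the following convention: *once $(o,U,I)$ is opened, the petals of $o$ are only those with directions in $U$.*

Now consider a spike $z+\rho u'$ at a post $z$, other than the excepted spikes. If $z=o+\ell u$ has type 1 or 2, then $u'$ comes from a hub other than $o$, and the center is $z\mp au$. By (1) and (4), the squared distance is at most $a^2+\rho^2+2a\rho\eta\leqslant1+\eta$. If $z=x_S$ has type 3, then $\langle u',y_S\rangle\geqslant0$, so the squared distance is at most $\rho^2+a^2=1$. □

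**Lemma 5.** *After $(o,U,I)$ is opened, the following hold.*

*(a) Any two guards are more than $2\tau$ apart.*

*(b) For $u\in I$, the spike $o+\tau^2u$ is more than $2\tau$ away from every guard except $o+3u$.*

*(c) Every candidate is at least $2\tau$ away from every guard of type 2, 3 or 4.*

**Proof.** Call a vector $y$ *outward* at the site $x_F$ if its coordinates are nonnegative on $F$ and nonpositive on $\mathbb{F}_q\setminus F$. Its $\mathbf e$-coordinate is arbitrary. Such a vector satisfies $\langle y,x_F-x_{F'}\rangle\geqslant0$ for every $F'$. Hence, if $y$ is outward at $x_F$ and $y'$ is outward at $x_{F'}$,
$$|(x_F+y)-(x_{F'}+y')|^2\geqslant|x_F-x_{F'}|^2+|y-y'|^2.\tag{5}$$
Every guard differs from its site by an outward vector; for type 1 this uses $\ell<3$. Every spike also differs from its post by an outward vector.

We prove (a) and (b) together. If the two points belong to two posts or to two hubs, their squared distance exceeds 15.95 by (3) and (5). For guards of types 3 and 4, the vectors $\chi(S\setminus A)$, $\chi(A\setminus A')$ and $\mathbf e$ are orthogonal, so the squared distance is at least
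$$\ell^2+0.5^2+0.9^2+2.15^2>13.7>4\tau^2.$$
It remains to compare the guard of a hub $x_{A'}$ with a point $o+\mu u$, where $u\in U$ and $\mu\in\mathbb{R}$. The vector $u$ vanishes on $A$. On the coordinates in $A\setminus A'$ alone, the two points are therefore at distance
$$\ell\sqrt{|A\setminus A'|/w}+0.9\geqslant\ell\sqrt{0.99}+0.9>3.7>2\tau.$$
This proves (a) and (b). With $\mu=1$, it also proves (c) for type 4.

For type 2, (c) follows from the triangle inequality, since the guard is at distance $2\tau+1$ from $o$. Finally, let $\gamma=x_S+y_S$ have type 3, let $o+u$ be a candidate, and put $z=o+\ell u$. By (3) and (5),
$$|\gamma-z|^2>15.95+3.3125>19.2.$$
Since $|S\setminus A|\geqslant w$, we have $\langle y_S,x_S-o\rangle\geqslant\ell/2$, and so
$$|\gamma-o|^2\geqslant\ell^2+\ell+3.3125>14.2.$$
The candidate divides the segment $oz$ into parts of lengths 1 and $\tau$. By Stewart's theorem,
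$$|\gamma-(o+u)|^2=\frac{|\gamma-z|^2+\tau|\gamma-o|^2}{\ell}-\tau>\frac{19.2+14.2\tau}{\tau+1}-\tau>14>4\tau^2.\qquad\square$$

**Lemma 6.** *Suppose that at most $n-1$ balls of radius $R$ cover all guards and all spikes $o+\tau^2u$ with $u\in I$. Then they cover at most $\lambda|I|$ candidates.*

**Proof.** By Lemma 5(a), each ball contains exactly one guard. By Lemma 5(c), only the $|I|$ balls with guards of type 1 can contain candidates. By Lemma 5(b), the ball containing $o+3u$ also contains $o+Lu$, where $L=\tau^2$.

Suppose that this ball contains $\lambda$ candidates $o+u_1,\ldots,o+u_\lambda$. By (4),
$$|Lu-u_i|^2\geqslant(1-\eta)(L^2+1),\qquad|u_i-u_j|^2\geqslant2(1-\eta)\quad(i\neq j).$$
Let $\xi$ be a random point that equals $o+Lu$ with probability $\theta=(L^2-1)/(2L^2)$, and otherwise is uniform among these candidates. Let $\xi'$ be an independent copy. The mean of $\xi$ minimizes the expected squared distance to $\xi$, so
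$$\begin{aligned}R^2\geqslant\tfrac12\mathbb E|\xi-\xi'|^2&\geqslant(1-\eta)\big[\theta(1-\theta)(L^2+1)+(1-\theta)^2(1-1/\lambda)\big]\\&\geqslant(1-\eta)^2(1-\theta)(\theta L^2+1)\\&=(1-\eta)^2\Big(\frac{L^2+1}{2L}\Big)^2=(1-\eta)^2\tau^2.\end{aligned}$$
The last equality uses (1). This contradicts (2). □

## 5. The Case $\alpha<\tau$: The Stream

Let $D=\min\{d,\log_2k\}$ be sufficiently large in terms of $\alpha$, and choose a prime $q$ with $D/4\leqslant q\leqslant D/2$. Then $q+2\leqslant d$ and $k\geqslant4^q$. Take the configuration of Sec. 4 and set
$$m=\Big\lfloor\sqrt{2^w/(18\lambda)}\Big\rfloor,\qquad b=18\lambda m,\qquad T=\lfloor k/n\rfloor,\qquad g=\lfloor|\mathcal A|/2\rfloor.$$
We have $T\geqslant2^q\geqslant8(b+1)$. Since $|\mathcal A|\geqslant|\mathcal S|\geqslant2^w$, we also have $g\geqslant n/5$ and $g\geqslant600$.

### 5.1. *The input distribution*

**Blocks and copies.** By Lemma 3(b), every hub $o$ has at least $mb$ directions. Fix $m$ disjoint lists $U(o,1),\ldots,U(o,m)$ of $b$ directions each, called *blocks*.

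Take $T$ copies of the configuration, and place copy $t$ at height $10t$ along one further coordinate. In each copy, arrange $2g$ of the hubs arbitrarily into pairs $(o_{t,h,0},o_{t,h,1})$, where $h\in[g]$.

**Random choices.** The following choices are uniform and independent:

- bits $X_{t,h,j}$ and $Y_{t,h,i}$, each family indexed by $[T]\times[g]\times[m]$;
- a block number $J\in[m]$;
- an injection $\pi_{t,h}:[m]\times\{0,1\}\to[b]$ for each $(t,h)$.

For either hub $o$ of the pair $(t,h)$, let $u_o(i,v)$ be the direction in place $\pi_{t,h}(i,v)$ of the block $U(o,J)$. Independently of these choices, draw queries $(t,h_t,i_t)$ from $[T]\times[g]\times[m]$, with one group for each $t$. The true query is $(t^*,h^*,i^*)$. Each family of bits has size
$$N=Tgm\geqslant\frac{k}{2n}\cdot\frac n5\cdot m=\frac{km}{10}.\tag{6}$$

The stream has two switches. The first controls whether the spikes at the true query are present, and the second does the same for one candidate.

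**Procedure HardStream**$(\beta_1,\beta_2)$
**Input.** Switches $\beta_1,\beta_2\in\{\text{on},\text{off}\}$
**Output.** A sequence of points in $\mathbb{R}^d$

1. *Spikes.* For each $(t,h,j)$, let $o=o_{t,h,X_{t,h,j}}$, and insert $o+\tau^2u$ for all $u\in U(o,j)$.
2. *Petals.* For each $(t,h,i)$ and both hubs $o$ of the pair $(t,h)$, insert $o+u_o(i,Y_{t,h,i})$.
3. *Guards.* For each $t\in[T]$:
   - Set $v\leftarrow1-X_{t,h_t,J}$ and $v'\leftarrow1-Y_{t,h_t,i_t}$.
   - If $t=t^*$, flip $v$ when $\beta_1$ is on, and flip $v'$ when $\beta_2$ is on.
   - Set $o_t\leftarrow o_{t,h_t,v}$, $U_t\leftarrow U(o_t,J)$ and $u_t^*\leftarrow u_{o_t}(i_t,v')$.
   - Let $I_t$ consist of the $2m-1$ directions $u_{o_t}(\cdot,\cdot)$ other than $u^*_t$.
   - Open $(o_t,U_t,I_t)$ in copy $t$, and insert its guards in a fixed order of the sites.
4. *Padding.* Insert single guards at heights $10(T+1),10(T+2),\ldots$ until there are $k-b-1$ guards in all.

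Step 4 is well defined because $T(n-1)\leqslant k-T\leqslant k-b-1$. All inserted petals of $o_t$ have directions in $U_t$, as the convention in Lemma 4 requires.

### 5.2. *The analysis*

Fix an $\alpha$-approximation algorithm that uses $s$ bits. Let $E$ be the event that the balls of radius $R$ around its centers cover

- all guards,
- the spikes $o_{t^*}+\tau^2u$ with $u\in I_{t^*}$, and
- the candidate $o_{t^*}+u^*_{t^*}$.

This event is defined whether or not the spikes and the candidate were inserted. Let $f(\beta_1,\beta_2)$ be its probability on HardStream$(\beta_1,\beta_2)$.

**Lemma 7.** $f(\mathrm{on},\mathrm{on})\geqslant2/3$.

**Proof.** In a copy $t\neq t^*$, the hub $o_t$ received no spike in block $J$, and all its inserted petals have directions in $I_t$. By Lemma 4, $n-1$ balls of radius $\sqrt{1+\eta}$ cover the input points of this copy.

In copy $t^*$, the only inserted points that Lemma 4 may leave uncovered are the $b$ spikes of $o_{t^*}$ in block $J$ and the petal $o_{t^*}+u^*_{t^*}$. Give each of them, and each padding guard, its own ball. We have used one ball per guard and $b+1$ further balls, which makes $k$. Hence $\alpha r^*\leqslant R$. All points listed in $E$ belong to the input, so $E$ occurs whenever the algorithm succeeds. □

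**Lemma 8.** $f(\mathrm{off},\mathrm{off})\leqslant1/4$.

**Proof.** With both switches off, the procedure does not distinguish the true query from the other queries. Moreover, no inserted point depends on the values
$$\pi_{t,h_t}(i_t,1-Y_{t,h_t,i_t}),\qquad t\in[T].$$
Condition on the algorithm's random string, on $X$, $Y$, $J$ and the $T$ queries, and on all other values of the injections. This fixes the stream, the output, and all triples $(o_t,U_t,I_t)$. The index $t^*$ remains uniform in $[T]$. Independently of it, each $u^*_t$ is uniform in $U_t\setminus I_t$.

We may assume that the returned balls cover all guards. Since $R<2$, no ball reaches two of the heights $10,20,\ldots$. By Lemma 5(a), the height of each copy is reached by at least $n-1$ balls, and each padding guard needs one more ball. Thus at most $b+1$ copies are reached by more than $n-1$ balls. The probability that $t^*$ is one of them is at most $(b+1)/T\leqslant1/8$.

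For any other value of $t^*$, either a spike listed in $E$ is uncovered or Lemma 6 applies. In the second case, the candidate listed in $E$ is covered with probability at most
$$\frac{\lambda(2m-1)}{b-2m+1}\leqslant\frac{2\lambda m}{16\lambda m}=\frac18.\qquad\square$$

**Lemma 9.** $f(\mathrm{on},\mathrm{on})-f(\mathrm{off},\mathrm{off})\leqslant2\sqrt{2(s+Tm)/N}$.

**Proof.** We change one switch at a time. Write $(t,h'_t,i'_t)$ for the decoys, including the one that is later replaced.

First compare (on, on) with (on, off). Apply Lemma 1 to the bits $Y$ and the index $(t^*,h^*,i^*)$. Let $W$ consist of the random string, the decoys, $X$, $J$ and the injections. Let $Z$ consist of the state after Step 2 and the $T$ bits $Y_{t,h'_t,i'_t}$. Steps 1 and 2 do not use the true query, so $Z$ is a function of $(Y,W)$. It has at most $2^{s+T}$ values.

Steps 3 and 4, the output and the event $E$ are determined by $Z$, $W$, the index, and the final value of $v'$ in copy $t^*$. This value is $Y_{t^*,h^*,i^*}$ in one case and its complement in the other. The two probabilities thus differ by at most $\sqrt{2(s+T)/N}$.

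Next compare (on, off) with (off, off). Apply Lemma 1 to the bits $X$ and the index $(t^*,h^*,J)$, which is uniform. Now let $W$ consist of the random string and the decoys. Let $Z$ consist of the state after Step 1 and the $Tm$ bits $X_{t,h'_t,j}$, for $t\in[T]$ and $j\in[m]$. Step 1 uses neither $J$ nor the true query, so $Z$ is a function of $(X,W)$.

The rest of the experiment is determined by $Z$, $W$, the index, the final value of $v$ in copy $t^*$, and the remaining choices $Y$, $\pi$ and $i^*$. These remaining choices are independent of the other data and are used in the same way in both cases. The value of $v$ is $X_{t^*,h^*,J}$ in one case and its complement in the other. The two probabilities thus differ by at most $\sqrt{2(s+Tm)/N}$. □

**Theorem 2.** *Let $\tau=1.839\ldots$ be the real root of $x^3=x^2+x+1$, and fix $1\leqslant\alpha<\tau$. There are constants $c>0$ and $D_0$ such that, whenever $D=\min\{d,\log_2k\}\geqslant D_0$, every single-pass $\alpha$-approximation algorithm for the Euclidean $k$-center problem in $\mathbb{R}^d$ uses at least $k\cdot2^{D^c}$ bits.*

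**Proof.** Since $Tm/N=1/g$, Lemmas 7, 8 and 9 give
$$\frac5{12}\leqslant2\sqrt{2\Big(\frac sN+\frac1g\Big)}.$$
Hence $s/N\geqslant25/1152-1/600>1/50$, and (6) yields $s\geqslant km/500$. Finally, $\log_2m=w/2-O(1)=\Omega(D^\eta)$. The theorem follows with $c=\eta/2$. □

**Remarks.** The hard streams are short and need little precision. Each hub contributes at most $2^w$ spikes and $m$ petals, so the stream has at most $k^2$ points. Moving each point by at most $\delta$ changes the cost of any set of centers by at most $\delta$. Since (2) is strict, for a small constant $\delta>0$ we may replace $R$ by $\alpha(\sqrt{1+\eta}+\delta)+\delta$ and round every inserted coordinate to a multiple of $\delta/d$. Theorem 2 therefore holds for coordinates of $O(\log(kd))$ bits. The same rounding applies to Theorem 1.

Taking $k=2^d$ in Theorem 2, and using Refs. [13, 17] for the upper bound, we obtain the following.

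**Corollary 2.** *Consider single-pass algorithms for the Euclidean $k$-center problem that work for all $k$ and $d$ in $k\cdot\mathrm{poly}(d)$ words, where words and input coordinates have $O(\log(kd))$ bits. The infimum of their approximation factors lies in $[\tau,2]$.*

## 6. Conclusions

With one center and $\mathrm{poly}(d)$ space, Euclidean geometry lowers the single-pass approximation threshold from 2 to about 1.213. We showed that most of this gain is lost with many centers and $\mathrm{poly}(d)$ space per center, where no factor below 1.839 is possible. In dimension $O(\log k)$, factors below $1+1/\sqrt2$ need space quadratic in $k$, as do all fixed factors below 2 in the $L_1$-metric.

The main open question is whether some fixed Euclidean factor below 2 can be achieved in $k\cdot\mathrm{poly}(d)$ space. The constant $\tau$ comes from balancing the guards of type 2 against the bound of Lemma 6, and we have no reason to believe that it is optimal. It would also be interesting to know whether factors just below $\tau$ require $k^{1+\Omega(1)}$ bits. The limitation in our proof is Lemma 3, whose degree $2^w$ is subexponential in $q$.
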